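\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Max-Min Multiple-Pairs Shortest-Path Interdiction]{The Parameterized
Approximation Threshold of Max-Min Multiple-Pairs Shortest-Path
Interdiction in Two-Way Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Network interdiction, Length-bounded multicut, Parameterized
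approximation, Penalties, Flow-augmentation}

\subjclass[2020]{90C35, 68Q27, 68W25}

\begin{abstract}
In max-min multiple-pairs shortest-path interdiction, a leader removes arcs
with positive integer costs, within a budget~$b$, to maximize the smallest
distance among given origin-destination pairs. We consider two-way networks,
in which every arc has a reverse arc that is at most $\theta$ times as long.
For any number of pairs, we give a deterministic algorithm that respects the
budget, attains a fraction $(1-\varepsilon)/(2+\theta)$ of the optimal value,
and runs in time $f(b,\varepsilon)$ times a fixed polynomial in the input
size. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the constant $2+\theta$ cannot be
improved for any rational $\theta\ge1$. In particular, with the cut size as
parameter, the threshold for approximating the length bound of undirected
length-bounded multicut is exactly~$3$. The fixed-parameter tractability of
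undirected edge multicut is the special case of a very large length bound.
The same guarantee holds for the sum of the distances if the pairs cannot be
disconnected and their number is also a parameter.
\end{abstract}

\maketitle

\section{Introduction}

Let $\G=(\mathcal V,\mathcal A)$ be a directed graph with positive integer
lengths~$\ell_a$ and interdiction costs~$c_a$, and let $\K$ be a set of
origin-destination pairs. After the removal of a set~$I$ of arcs, each pair
$p\in\K$ has a \emph{residual distance}~$d^I(p)$. \citet{CFMST} maximize the
sum of these distances under a budget~$b$, by means of a mixed-integer
formulation in which removed arcs are lengthened by penalties. Among the
questions that they leave for future work is the \emph{max-min problem}
\begin{equation}\label{eq:maxmin}
  \max\Big\{\min_{p\in\K}d^I(p):\ I\subseteq\mathcal A,\
  \sum_{a\in I}c_a\le b\Big\}.
\end{equation}
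Another one is the blocker problem, which asks for a cheapest removal that
raises all the distances to a bound~$L$. It is also known as
\emph{length-bounded multicut}.

The budget is often small in comparison with the network. In the all-pairs
benchmark of \citet{CFMST}, it is at most~$6$, while the number~$m$ of arcs
reaches~$1412$. Enumeration examines $O(m^b)$ removals, and one would like to
know what can be guaranteed if $b$ is not allowed in the exponent. An exact
solution is W[1]-hard already for one pair in an undirected
graph~\citep{GT}. Moreover, any finite approximation ratio for
\eqref{eq:maxmin} decides whether all pairs can be disconnected. This
multicut problem is W[1]-hard in directed graphs with four pairs~\citep{PW}.
In undirected graphs, its fixed-parameter tractability was a long-standing
question, settled by \citet{MR} and \citet{BDT}.

In this paper, we determine the best possible guarantee in \emph{two-way
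networks}, where every arc has a reverse arc at most $\theta$ times as long.
Undirected graphs correspond to $\theta=1$. The generated graphs of the
benchmark above are two-way networks with $\theta\le10$.

\subsection{Contribution and Outline}

Our main result is that the parameterized approximation threshold
of~\eqref{eq:maxmin} in two-way networks is $2+\theta$. To the best of our
knowledge, no constant ratio was known for an arbitrary number of pairs, even
in undirected graphs. The result has two parts.

\begin{enumerate}
\item[(i)] For every pair set, a removal of cost at most~$b$ and of value at
least $(1-\varepsilon)/(2+\theta)$ times the optimum can be computed in time
$f(b,\varepsilon)$ times a fixed polynomial (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}).
\item[(ii)] For every rational $\theta\ge1$, guaranteeing a constant fraction
larger than $1/(2+\theta)$ is W[1]-hard with respect to~$b$, even if no
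feasible removal destroys strong connectivity (Theorem~\ref{thm:hard}).
\end{enumerate}

The algorithm first merges all pairs into a single pair in a network made of
several copies of~$\G$. From penalty vectors of minimum norm, it derives
ordered lists of candidate arcs, on which the distance requirement becomes a
system of monotone implications. The difficulty is that the same arc must be
chosen in several lists, whose orders may be unrelated. We overcome it by a
dichotomy. Call a candidate \emph{steep} if the distance labels climb towards
it at a rate above $2+\theta$. Candidates that are not steep can be left in
the network at a loss of a factor $2+\theta$. On the steep candidates, any two
orders are related by a permutation without large grid patterns, which makes
the choice tractable. The function~$f$ is very large, and the result is a
classification rather than a practical method.

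Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:statement}
states the results. Section~\ref{sec:lists} constructs the lists,
Section~\ref{sec:algorithm} proves the dichotomy and gives the algorithm, and
Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:concl} lists
open questions.

\section{Related Literature}\label{sec:lit}

Our results connect two lines of research, one on lengthening shortest paths
and one on parameterized graph separation.

\subsection{Shortest-Path Interdiction and Length-Bounded Cuts}

\citet{IW} solve the single-pair problem through penalties and through a
covering decomposition, which adds one violated path at a time.
\citet{CFMST} extend the penalty formulation to many pairs and characterize
the smallest penalties that are valid for all feasible removals. They also
observe that, for one fixed removal, the penalties of different arcs can
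compensate each other. Section~\ref{sec:lists} works with exactly this set of
penalty vectors. Its procedure can be read as a covering decomposition that
adds a whole monotone family of paths in each round.

For one pair, \citet{Kh} prove NP-hardness of approximation below a
factor~$2$, and \citet{Lee} excludes every constant factor in polynomial time
under the Unique Games Conjecture. With unit lengths, the problem is
fixed-parameter tractable in the budget and the length bound
together~\citep{GT}. With the budget as the only parameter, \citet{Baz} give
an $n/2^{O(\sqrt{\log n})}$-approximation for one pair in undirected graphs
with unit lengths. Length-bounded multicuts are studied under structural
restrictions such as bounded treewidth by \citet{DK} and \citet{EGT}. We
bound neither the lengths, nor the treewidth, nor the number of pairs.

\subsection{Multicut and Flow-Augmentation}

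We use iterative compression~\citep{RSV}, as do \citet{MR}, to obtain a few
vertices that meet all relevant paths. Flow-augmentation~\citep{KKPW} arranges
the arcs of small directed cuts along a few paths. \citet{KMPSW} apply it to
weighted undirected multicut, with one copy of the graph for each compression
vertex. For directed multicut with three pairs, \citet{Hat} apply it to each
pair, link the resulting orders by permutation constraints, and show that such
systems are tractable if the permutations have no large grid pattern. Our
algorithm follows this plan and uses their theorem. All these works concern
disconnection. What is new here is the treatment of lengths and, above all,
the metric criterion that excludes grid patterns. Our lower bound uses the
familiar device of sorting the edges of a clique instance by either end,
see~\citet{Hat}.

\section{Problem Statement and Main Results}\label{sec:statement}

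\subsection{The Model and the Results}

The graph~$\G$ has no loops and no parallel arcs, and the two vertices of each
requested pair are distinct. We write $\ell(P)$ for the length of a walk~$P$
and $P[u,v]$ for the part of a path~$P$ from~$u$ to~$v$. Disconnected pairs
have distance~$+\infty$.

\begin{assumption}\label{ass:twoway}
For every arc $(u,v)$, the arc $(v,u)$ exists and
$\ell_{(v,u)}\le\theta\,\ell_{(u,v)}$, where $\theta\ge1$ is rational.
\end{assumption}

To treat arc and edge removal together, we let the arcs be partitioned into
\emph{items}. An item is a single arc or a pair of antiparallel arcs, and it
has a positive integer cost. A \emph{feasible interdiction} is a set of items
of total cost at most~$b$, where $b\ge1$. In the \emph{arc model}, which is
the model of \citet{CFMST}, all items are arcs. In the \emph{edge model}, all
items are antiparallel pairs. Undirected graphs are the edge model with
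$\theta=1$. By \emph{FPT time} we mean a computable function of the stated
parameters times a polynomial in the input size whose degree is an absolute
constant.

The algorithmic result allows a separate threshold for each pair.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:twoway} hold, and let $L>0$, $\varepsilon\in(0,1)$, and
$L_p\in[0,L]$, $p\in\K$, be rational. There is a deterministic algorithm,
running in FPT time in $b$ and $1/\varepsilon$, that either returns a feasible
interdiction~$I$ with
\[
  d^I(p)\ge\frac{L_p-\varepsilon L}{2+\theta}\qquad\text{for all }p\in\K,
\]
or correctly reports that no feasible interdiction~$I^*$ satisfies
$d^{I^*}(p)\ge L_p$ for all $p\in\K$.
\end{theorem}

The following corollary turns this into approximation algorithms.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:twoway}, a feasible interdiction of value at least
$(1-\varepsilon)/(2+\theta)$ times the optimum can be computed
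\begin{enumerate}
\item[(a)] for the objective $\min_{p}d^I(p)$, in FPT time in $b$ and
$1/\varepsilon$;
\item[(b)] for the objective $\sum_{p}d^I(p)$, in FPT time in $b$, $|\K|$, and
$1/\varepsilon$, provided that no feasible interdiction disconnects a
requested pair.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} with $L_p=L$ for all~$p$. If it succeeds for
an integer $L>(2+\theta)\sum_a\ell_a/(1-\varepsilon)$, its output disconnects
all pairs and is optimal. Otherwise, bisection finds an integer $L\ge0$ with
success at~$L$ and failure at $L+1$, where $L=0$ counts as a success with
$I=\emptyset$. The failure shows that the optimum is at most~$L$.

(b) Let $\varepsilon'=\varepsilon/(4|\K|)$. Apply the theorem with
precision~$\varepsilon'$ to every power of two $L\le2\sum_a\ell_a$ and to all
thresholds in $[0,L]$ that are multiples of $\varepsilon'L$, and keep the best
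output. In one run, the largest distance of an optimal solution lies in
$(L/2,L]$ and the thresholds are its distances rounded down. The two errors
then sum to at most $2\varepsilon'L|\K|=\varepsilon L/2$, which is at most
$\varepsilon$ times the optimum.
\end{proof}

The constant in Corollary~\ref{cor:main}(a) is best possible.

\begin{theorem}\label{thm:hard}
Fix a rational $\theta\ge1$ and a constant $\gamma>1/(2+\theta)$. Unless
$\mathrm{FPT}=\mathrm{W}[1]$, no algorithm running in FPT time in~$b$ attains a
fraction~$\gamma$ of the max-min optimum on all networks that satisfy
Assumption~\ref{ass:twoway}. This holds in the arc model and in the edge
model, even if every feasible interdiction leaves the network strongly
connected.
\end{theorem}

\subsection{Two Tools}

The algorithm uses two published theorems. An $s$--$t$ cut~$Z$ of a
digraph~$\T$ is a set of arcs that meets every $s$--$t$ path. It is a
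\emph{star cut} if, in $\T-Z$, the tail of every arc of~$Z$ is reachable
from~$s$ and its head is not.

\begin{theorem}[{\citealp[Theorem~3.2]{KKPW}}]\label{thm:fa}
Given a digraph~$\T$ with $n$ vertices, vertices $s,t$, and an
integer~$\kappa$, one can compute in time
$2^{O(\kappa^4\log\kappa)}n^{O(1)}$ a family of
$2^{O(\kappa^4\log\kappa)}(\log n)^{O(\kappa^3)}$ pairs $(B,\mathcal Q)$, where
$B$ is a set of additional arcs and $\mathcal Q$ is a set of $s$--$t$ paths in
$\T+B$. For every star cut~$Z$ with $|Z|\le\kappa$, some pair has the following
properties. The same vertices are reachable from~$s$ in $\T-Z$ and in
$(\T+B)-Z$. Each path of~$\mathcal Q$ contains exactly one arc of~$Z$. Each arc
of~$Z$ whose head reaches~$t$ in $(\T+B)-Z$ lies on exactly one path
of~$\mathcal Q$.
\end{theorem}

An \emph{$h$-grid} of a $0$--$1$ matrix is a partition of the rows and of the
columns into $h$ consecutive blocks each, such that all $h^2$ cells contain
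a~$1$.

\begin{theorem}[{\citealp[Theorem~3.1]{Hat}}]\label{thm:csp}
Consider variables with finite linearly ordered domains and constraints on two
distinct variables each. Suppose that every constraint is either a relation
that is closed under decreasing both values, or a bijection between subsets of
the two domains whose $0$--$1$ matrix has no $h$-grid. Then satisfiability can
be decided in FPT time in $h$ and the number of constraints.
\end{theorem}

The original statement uses the grid rank, which is less than~$h$ for a matrix
without an $h$-grid, $h\ge2$. Since the hypotheses survive a restriction of
the domains, a solution can be found by fixing the variables one at a time.

\section{Ordered Lists from Minimal Penalties}\label{sec:lists}

In this section, $\N$ is an arbitrary digraph of size~$n$ with nonnegative
rational lengths, vertices $s\ne t$, and a set of zero-length arcs called
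\emph{gates}. A gate~$e$ has tail~$e^-$ and head~$e^+$. We fix integers
$k\ge1$ and $q\ge3$ and a rational $L>0$, and we set
\[
  \delta:=L/q,\qquad\Delta:=2k\delta .
\]
A \emph{blocker} is a set~$X$ of at most $k$ gates with $d^X(s,t)\ge L$. We
call a family \emph{small} if it has at most $g\,(\log n)^g$ members, where $g$
is a computable function of the parameters. Such a number is at most $g'n$ for
another such function~$g'$.

\subsection{Charts and Their Distance Labels}

\begin{definition}[Charts]
A \emph{chart} consists of $r\le k$ pairwise disjoint, linearly ordered lists
of gates $C_1,\dots,C_r$ and numbers $0\le\alpha_i<\beta_i\le L$. A
\emph{timed walk} needs time~$\ell_a$ to traverse an arc~$a$, may wait at any
vertex, and may not traverse a gate of~$C_i$ at a time in
$[\alpha_i-\delta,\beta_i)$.

Every $e\in C_i$ has a \emph{source} $(e^+,\alpha_i)$ and a \emph{sink}
$(e^-,\beta_i-\delta)$. In addition, $(s,0)$ is a source and $(t,L-\delta)$ is a
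sink. A source $(u,\sigma)$ is \emph{linked} to a sink $(v,\tau)$ if a timed
walk that starts in~$u$ at time~$\sigma$ reaches~$v$ by time~$\tau$.

A \emph{selection} is a vector $x\in C_1\times\dots\times C_r$. The source of
$e\in C_i$ is \emph{active} if $e<x_i$, and its sink is active if $e>x_i$. The
source at~$s$ and the sink at~$t$ are always active. The selection is
\emph{safe} if no active source is linked to an active sink.
\end{definition}

The links are computed by Dijkstra's algorithm. A link from the source of
$e\in C_i$ to the sink of $e'\in C_j$ imposes the implication
\begin{equation}\label{eq:impl}
  x_i>e\ \Longrightarrow\ x_j\ge e'.
\end{equation}
For the source at~$s$ the premise is true, and for the sink at~$t$ the
conclusion is false. Hence, the safe selections are closed under componentwise
minima and maxima. If $e\in C_i$ occurs in a safe selection, there are a
greatest safe selection $\overline x(e)$ and a least one $\underline x(e)$ with
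$x_i=e$. Both are found in polynomial time by propagating~\eqref{eq:impl}, and
both are nondecreasing in~$e$.

For a safe selection~$x$, let the \emph{label} $\pi_x(v)\in[0,L]$ be the minimum
of~$L$ and the earliest time at which a timed walk from an active source
reaches~$v$. The following proposition collects the properties of the labels,
in a form that is symmetric under reversal of the arcs.

\begin{proposition}\label{prop:labels}
Let $x$ and $x'$ be safe selections.
\begin{enumerate}
\item[(L1)] $\pi_x(s)\le\delta$ and $\pi_x(t)\ge L-\delta$.
\item[(L2)] $\pi_x(v)\le\pi_x(u)+\ell(Q)+\Delta$ for every $u$--$v$ walk~$Q$ that
contains no entry of~$x$.
\item[(L3)] If $\pi_x(x_i^+)>\pi_x(x_i^-)$, then
$\pi_x(x_i^-)\ge\alpha_i-\delta$ and $\pi_x(x_i^+)\le\beta_i+\delta$.
\item[(L4)] For $e\in C_i$, we have $\pi_x(e^+)\le\alpha_i+\delta$ if $e<x_i$, and
$\pi_x(e^-)\ge\beta_i-\delta$ if $e>x_i$.
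\item[(L5)] If $x\le x'$, then $\pi_{x'}\le\pi_x$.
\end{enumerate}
\end{proposition}

\begin{proof}
(L1) and (L4) follow from the definitions of the sources and of safety, and
(L5) holds because $x'$ activates all the sources that $x$ does. In (L3), the
gate~$x_i$ must be closed at time $\pi_x(x_i^-)$, and it can be traversed at
time~$\beta_i$.

For (L2), assume $\pi_x(u)<L$ and follow~$Q$ with a clock that starts at
$\pi_x(u)$. We maintain that the current vertex can be reached at the current
time from an active source. Suppose that we arrive at a gate $e\in C_i$ at a
time $\tau\in[\alpha_i-\delta,\beta_i)$. If $e<x_i$, continue from the active
source $(e^+,\alpha_i)$. If $e>x_i$, safety gives $\tau>\beta_i-\delta$, and we
wait until~$\beta_i$. In both cases the clock is reset to one of at most $2k$
values, and it advances by at most~$\delta$. Consider the clock minus the
length traveled. After a repeated reset to the same value, this difference is
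no larger than after the first one. It therefore never exceeds
$\pi_x(u)+2k\delta$.
\end{proof}

The rest of this section proves that a few charts capture all blockers.

\begin{theorem}\label{thm:charts}
In FPT time in $k$ and~$q$, one can compute a small family of charts such
that, for every blocker~$X$, some chart has a safe selection with all entries
in~$X$.
\end{theorem}

\subsection{Penalties of Minimum Norm}

We first extract a two-sided statement from Theorem~\ref{thm:fa}.

\begin{proposition}\label{prop:order}
Given $\T$, $s$, $t$, and~$\kappa$, one can compute in FPT time in~$\kappa$ a
small family of lists of distinct arcs with the following property. Let $Z$ be
an $s$--$t$ cut with $|Z|\le\kappa$. Let $S$ be the set of vertices reachable
from~$s$ and $R$ the set of vertices that reach~$t$ in $\T-Z$. For every arc~$z$
from $S$ to~$R$, some list contains~$z$, its earlier arcs have their tails
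in~$S$, and its later arcs have their heads in~$R$.
\end{proposition}

\begin{proof}
The arcs leaving~$S$ form a star cut contained in~$Z$, with the same reachable
set~$S$. Theorem~\ref{thm:fa} thus gives a path~$Q_1$ through~$z$ on which all
arcs before~$z$ have both ends in~$S$. Applied to the reversed graph, it gives
a path~$Q_2$ through~$z$ on which all arcs after~$z$ have both ends in~$R$.
For all choices of $Q_1$ and~$Q_2$ from path sets with at most $\kappa$ members,
list the arcs of~$\T$ common to both paths in the order of~$Q_1$. Omit an
arc~$e$ if some common arc is before~$e$ on~$Q_1$ and after~$e$ on~$Q_2$. For the
right choice, $z$ is kept because $S\cap R=\emptyset$. Every kept arc that
follows~$z$ on~$Q_1$ also follows it on~$Q_2$, since otherwise $z$ would cause its
omission.
\end{proof}

Until the end of this section, we scale the lengths so that
\begin{equation}\label{eq:scale}
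  \delta=8k^2q,\qquad L=q\delta .
\end{equation}
Rounding every arc separately would distort paths with many arcs. We therefore
round selected paths as a whole. For a set~$\PP$ of simple paths of~$\N$, the
network $\HH(\PP)$ consists of~$\N$, with all lengths rounded up, and a private
copy of each $P\in\PP$. Let $\lambda(v)$ be the length of~$P$ up to the
vertex~$v$, and let $v_P$ be the copy of~$v$. The copy of an arc $(u,v)$ has length
$\lfloor\lambda(v)\rfloor-\lfloor\lambda(u)\rfloor$. We add \emph{entry arcs}
$(v,v_P)$ of length~$1$ and arcs $(v_P,v)$ of length~$0$. Thus, entering the
copy, following a subpath~$P'$, and leaving again costs between $\ell(P')$ and
$\ell(P')+2$. The \emph{congestion} is the largest number of copies of a gate,
the original included.

Fix a blocker~$X$, which the algorithm does not know. For
$M\in\mathbb Z_{\ge0}^X$, let $D^M_\PP$ denote distances in $\HH(\PP)$ when
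each copy of $e\in X$ is lengthened by the penalty~$M_e$. Call $M$
\emph{valid} for~$\PP$ if $D^M_\PP(s,t)\ge L$. The vector with all entries~$L$
is valid, because $X$ is a blocker and $\HH(\PP)$ does not underestimate
lengths. Let $M(\PP)$ be a valid vector of minimum Euclidean norm. Its entries
are at most~$L$.

For any penalties, some shortest $s$--$t$ walk traverses each gate at most once,
counting all its copies. Indeed, the part between the heads of two traversed
copies can be replaced by a direct transfer. The transfer is free or uses one
entry arc, and in the latter case the removed part contains an entry arc too.

The following proposition finds a chart for the support of~$M(\PP)$.

\begin{proposition}\label{prop:lists}
Given $\PP$ of congestion at most~$c$, one can compute a small family of charts
in FPT time in $k$, $q$, and~$c$, with the following property. For every
blocker~$X$ and $M=M(\PP)$, some chart has a selection~$x$ whose entries form
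the support of~$M$, such that $C_i\cap X=\{x_i\}$,
$\beta_i-\alpha_i=M_{x_i}$, and, for all $e\in C_i$,
\begin{equation}\label{eq:lists}
  D^M_\PP(s,e^-)\le\alpha_i\ \text{ if }e\le x_i,\qquad
  D^M_\PP(e^+,t)\le L-\beta_i+1\ \text{ if }e\ge x_i .
\end{equation}
\end{proposition}

\begin{proof}
Let $\T$ have the vertices $(v,\tau)$, with $v$ a vertex of $\HH(\PP)$ and
$\tau\in\{0,\dots,L-1\}$. Every arc $(u,v)$ of $\HH(\PP)$ yields an arc from
$(u,\tau)$ to $(v,\tau')$ whenever $\tau'-\tau$ is at least its length. Let $Z$
consist of the arcs that come from a copy of some $e\in X$ and satisfy
$\tau'-\tau<M_e$. Then $|Z|\le kcL^2$. A walk from $(u,\tau)$ to $(v,\tau')$ in
$\T-Z$ shows that $D^M_\PP(u,v)\le\tau'-\tau$. Since $M$ is valid, $Z$ separates
$(s,0)$ from $(t,L-1)$.

Let $x_i$ be in the support of~$M$. Lowering $M_{x_i}$ by one destroys
validity. For the lowered penalties, take a shortest $s$--$t$ walk that uses
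each gate at most once. It uses~$x_i$ and has length exactly $L-1$. It lifts to
a walk from $(s,0)$ to $(t,L-1)$ with a single arc~$z$ of~$Z$. This arc leads
from some time~$\alpha_i$ to time $\beta_i-1$, where
$\beta_i:=\alpha_i+M_{x_i}\le L$.

Apply Proposition~\ref{prop:order} to~$\T$, which does not depend on~$X$, and
take a list for~$z$. Number the copies of each gate from $1$ to at most~$c$. Keep
the arcs of the list that lead from time~$\alpha_i$ to time $\beta_i-1$ and come
from a gate copy with the same number as that of~$z$. They correspond to
distinct gates, which form~$C_i$. The reachability properties of the list
give~\eqref{eq:lists}, where the additional unit pays for one entry arc.

Finally, number the gates in binary. There are at most $k^2$ bit positions on
which the gates of~$X$ have pairwise distinct patterns. Keeping in~$C_i$ only
the gates with the pattern of~$x_i$ makes the lists disjoint and gives
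$C_i\cap X=\{x_i\}$. We enumerate the number of lists, the lists, the times,
the copy numbers, the bit positions, and the distinct patterns. The resulting
family is small.
\end{proof}

\subsection{Adding Paths with Bounded Congestion}

If the selection of Proposition~\ref{prop:lists} is not safe, then
$\HH(\PP)$ misses a short route. Since the selection is unknown, we add routes
for all unsafe selections at once. The next proposition shows that this
increases the congestion only by a bounded amount.

\begin{proposition}\label{prop:stair}
Given a chart, one can compute in polynomial time a set~$\mathcal S$ of simple
timed paths, at most $4L(k+1)^2$ of which contain any given gate, with the
following property. For every unsafe selection, one can pass from an active
source to an active sink, by the time of that sink, along a prefix of one path
of~$\mathcal S$ followed by a suffix of one path of~$\mathcal S$. Both parts keep
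their times, and the clock is set back by at most~$1$ where they join.
\end{proposition}

\begin{proof}
Divide the sources into at most $k+1$ ordered groups, one for each list and one
for~$s$, and divide the sinks in the same way. The active sources of a group
form an initial segment, and the active sinks form a final segment. We treat
each pair of groups separately.

Discard a link if another link has no later source and no earlier sink. The
remaining links can be numbered so that both their sources and their sinks
increase. Realize them by timed paths $J_1,J_2,\dots$, which can be taken simple
because a cycle can be replaced by waiting. Two indices \emph{meet} if they are
equal or if their paths traverse a common gate at times with the same integer
part. By greedy deletion, compute an inclusion-minimal set~$F$ of indices such
that every index lies in an interval $[j,j']$ whose ends belong to~$F$ and meet.
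Put the paths $J_j$, $j\in F$, into~$\mathcal S$.

For an unsafe selection, some path~$J_h$ of some pair of groups has two active
ends. Take $j\le h\le j'$ with $j,j'\in F$ that meet. The source of~$J_j$ and the
sink of~$J_{j'}$ are active. If $j\ne j'$, we change paths at the head of their
common gate.

To bound the congestion, let $F'\subseteq F$ index the paths that traverse a
fixed gate at a time with a fixed integer part. Any two members of~$F'$ meet.
Let $j^-$ and $j^+$ be the smallest and the largest member of~$F$ that meet a
member of~$F'$, and let $i^-,i^+\in F'$ be such partners. The three intervals
$[j^-,i^-]$, $[\min F',\max F']$, and $[i^+,j^+]$ cover $[j^-,j^+]$, and hence
every admissible interval with an end in~$F'$. A member of~$F'$ other than $i^-$,
$i^+$, $\min F'$, and $\max F'$ could therefore be deleted from~$F$. Thus
$|F'|\le4$. All times lie in $[0,L)$, which gives the bound.
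\end{proof}

The following proposition shows that these paths force the penalties to grow.
Its second half is a perceptron-type argument.

\begin{proposition}\label{prop:progress}
Let the chart and the selection~$x$ be as in Proposition~\ref{prop:lists}, and
let $\PP'=\PP\cup\mathcal S$. If $x$ is not safe, then
$\norm{M(\PP')}>\norm{M(\PP)}$.
\end{proposition}

\begin{proof}
Write $M=M(\PP)$, $M'=M(\PP')$, and $D=D^M_\PP$. View the walk of
Proposition~\ref{prop:stair} as a sequence of states $(v,\tau)$. Call a state
\emph{reached} if $D(s,v)\le\tau$ and \emph{critical} if
$D(v,t)\le L-\delta+1-\tau$. By~\eqref{eq:lists} and $C_i\cap X=\{x_i\}$, the
first state is reached and the last one is critical.

Suppose that the walk traverses~$x_i$ at time~$\tau$. If $\tau\ge\beta_i$, then
$(x_i^+,\tau)$ is reached, because $D(s,x_i^+)\le\alpha_i+M_{x_i}=\beta_i$.
Otherwise $\tau<\alpha_i-\delta$, and $(x_i^-,\tau)$ is critical, because
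$D(x_i^-,t)\le M_{x_i}+L-\beta_i+1=L-\alpha_i+1$.

Let $(v,\tau)$ be the first critical state, and let $(u,\sigma)$ be the last
reached state that does not come after it. By the previous paragraph, the part
of the walk between them contains no gate with a positive penalty. It has
length at most $\tau-\sigma+1$ and consists of at most two subpaths of paths
in~$\mathcal S$. It thus costs at most $\tau-\sigma+5$ in $\HH(\PP')$, and
\[
  D^M_{\PP'}(s,t)\le\sigma+(\tau-\sigma+5)+(L-\delta+1-\tau)=L-\delta+6 .
\]
Some shortest walk uses every gate at most once, and $M'$ raises its length
to at least~$L$. As $\delta\ge24$, we obtain
$\norm{M'-M}_1\ge\delta-6\ge3\delta/4$, so that
$\norm{M'-M}^2\ge9\delta^2/(16k)$.

Both $M$ and~$M'$ are valid for~$\PP$. Validity is a system of linear
inequalities with nonnegative coefficients, so $\lceil(M+M')/2\rceil$ is valid
for~$\PP$ as well. Rounding up increases each squared entry by at most~$L$. The
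choice of~$M$ therefore gives
\[
  \norm M^2\le\tfrac12\norm M^2+\tfrac12\norm{M'}^2-\tfrac14\norm{M'-M}^2+kL .
\]
By~\eqref{eq:scale},
$\norm{M'}^2-\norm M^2\ge9\delta^2/(32k)-2kL=kL/4>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charts}]
Start with $\PP=\emptyset$. Output the charts of Proposition~\ref{prop:lists}
and, for each of them, recurse on $\PP\cup\mathcal S$. Stop after $kL^2+1$
levels. By~\eqref{eq:scale} and Proposition~\ref{prop:stair}, the depth and the
congestion are bounded by polynomials in $k$ and~$q$. Each level adds
$O(k^2n)$ paths. Hence, the output is small and is computed in FPT time.

For a blocker~$X$, follow at each level the chart that
Proposition~\ref{prop:lists} provides for~$X$. As long as its selection is
unsafe, the integer $\norm{M(\PP)}^2\in[0,kL^2]$ increases by
Proposition~\ref{prop:progress}. One of these selections is therefore safe.
\end{proof}

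\section{An Algorithm for Multiple Pairs}\label{sec:algorithm}

We now prove Theorem~\ref{thm:main}. Call a path from the origin to the
destination of $p\in\K$ \emph{short} if its length is less than
$(L_p-\varepsilon L)/(2+\theta)$. We assume that a feasible interdiction~$I^*$
with $d^{I^*}(p)\ge L_p$ for all~$p$ exists, and we look for a feasible
interdiction that meets all short paths. If any step finds none, the algorithm
reports that $I^*$ does not exist.

\subsection{Reduction to a Single Pair}

Subdivide every antiparallel pair into two consecutive antiparallel pairs. The
first has length zero in both directions and takes over the items and their
costs. The second takes over the lengths and cannot be interdicted. This
preserves the residual distances and Assumption~\ref{ass:twoway}. From now on,
the two ends of every item are joined by arcs of length zero in both
directions.

Next, insert the antiparallel pairs one at a time, starting from the graph
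without arcs. The restriction of~$I^*$ reaches the thresholds in each
intermediate graph. Suppose that a feasible interdiction meets all short paths
before an insertion. Let $W$ contain one end of each of its items and one end
of the inserted pair. Then
\begin{equation}\label{eq:hubs}
  |W|\le b+1,\qquad\text{and every short path contains a vertex of }W.
\end{equation}
It thus suffices to solve the problem for a graph~$\G$ that comes with such a
set~$W$.

We build a network~$\N$ with two new vertices $s$ and~$t$. For each $w\in W$,
it contains an \emph{out-copy} and an \emph{in-copy} of~$\G$. An arc of length
zero leads from~$s$ to the vertex~$w$ of the out-copy, and another one from the
vertex~$w$ of the in-copy to~$t$. For each $p=(u,v)\in\K$, an arc of length
$L-L_p$ leads from the vertex~$v$ of the out-copy to the vertex~$u$ of the
in-copy. The gates are the copies of the arcs of items. Set
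\[
  k:=4b(b+1),\qquad q:=\lceil26k^2/\varepsilon\rceil,\qquad
  \delta:=L/q,\qquad\Delta:=2k\delta .
\]
The set~$X$ of all copies of arcs of~$I^*$ has at most $k$ members. An $s$--$t$
path that avoids~$X$ has length at least
$d^{I^*}(w,v)+L-L_p+d^{I^*}(u,w)\ge L$ for some $w$ and $p=(u,v)$. Hence, $X$ is
a blocker, and Theorem~\ref{thm:charts} provides a chart with a safe
selection~$x^*$ inside~$X$.

An arbitrary safe selection is of no use, because its entries may belong to up
to $k$ different items. We have to force certain entries to belong to the same
item.

\subsection{Steep Gates}

Fix a chart. The following operation, which we call \emph{mirroring}, preserves
(L1)--(L5). Reverse all arcs and all lists, exchange $s$ and~$t$, and replace
$\pi_x$ by $L-\pi_x$ and $(\alpha_i,\beta_i)$ by $(L-\beta_i,L-\alpha_i)$.
Mirroring exchanges $\overline x(e)$ with $\underline x(e)$ and out-copies with
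in-copies, and it preserves Assumption~\ref{ass:twoway}. In this subsection we
use no property of the labels other than (L1)--(L5) and $0\le\pi_x\le L$, so
every argument for out-copies also applies to in-copies.

\begin{definition}[Steep gates]
Let $e\in C_i$ occur in a safe selection. If $e$ lies in the out-copy of~$w$, it
is \emph{steep} if this copy contains a path~$Q$ from $w$ to~$e^-$ with
\begin{equation}\label{eq:steep}
  \pi_{\overline x(e)}(z)+(2+\theta)\,\ell(Q[z,e^-])\le\beta_i-3\Delta
  \qquad\text{for all vertices $z$ of }Q.
\end{equation}
If $e$ lies in the in-copy of~$w$, it is steep if this copy contains a path~$Q$
from $e^+$ to~$w$ with
\[
  \pi_{\underline x(e)}(z)-(2+\theta)\,\ell(Q[e^+,z])\ge\alpha_i+3\Delta
  \qquad\text{for all vertices $z$ of }Q.
\]
No other gate is steep.
\end{definition}

Steepness depends only on the gate and the chart. Condition~\eqref{eq:steep} is
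tested by running Dijkstra's algorithm backwards from~$e^-$ and accepting a
vertex only at a distance that satisfies the inequality.

The first half of the dichotomy says that only steep entries have to be
removed.

\begin{proposition}\label{prop:flat}
For every safe selection~$x$, the items of the steep entries of~$x$ meet all
short paths.
\end{proposition}

\begin{proof}
Let $Q$ be a path from $w$ to a vertex~$v$ in the out-copy of~$w$ that contains no
steep entry of~$x$. We first show that
\begin{equation}\label{eq:half}
  \pi_x(v)\le(2+\theta)\,\ell(Q)+(4k+2)\Delta .
\end{equation}
Prepend the arc from~$s$, and consider the running maximum of
$\psi(z):=\pi_x(z)-(2+\theta)\ell(Q[s,z])$ along~$Q$. It starts at a value of at
most~$\delta$ by (L1). The entries of~$x$ divide~$Q$ into at most $k+1$ pieces,
and each piece raises the running maximum by at most~$\Delta$ by (L2).

Suppose that an entry~$x_i$ raises it by more than $3\Delta+\delta$. Then
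$\pi_x(x_i^+)>\pi_x(x_i^-)$, so (L3) gives $\pi_x(x_i^+)\le\beta_i+\delta$. For
every vertex~$z$ of~$Q$ up to~$x_i^-$, the inequality
$\psi(z)+3\Delta+\delta<\psi(x_i^+)$ now yields
\[
  \pi_x(z)+(2+\theta)\,\ell(Q[z,x_i^-])<\beta_i-3\Delta .
\]
Since $x\le\overline x(x_i)$, property (L5) shows that $x_i$ is steep, a
contradiction. Hence,
$\psi(v)\le\delta+(k+1)\Delta+k(3\Delta+\delta)\le(4k+2)\Delta$, which
is~\eqref{eq:half}.

Now let $P$ be a short path for $p=(u,v)$ that avoids the items of the steep
entries. By~\eqref{eq:hubs}, it contains some $w\in W$. Let $v'$ be the
vertex~$v$ of the out-copy of~$w$, and let $u'$ be the vertex~$u$ of its in-copy.
Inequality~\eqref{eq:half}, its mirror image, and (L2) for the arc $(v',u')$ give
\begin{align*}
  \pi_x(v')&\le(2+\theta)\,\ell(P[w,v])+(4k+2)\Delta,\\
  L-\pi_x(u')&\le(2+\theta)\,\ell(P[u,w])+(4k+2)\Delta,\\
  \pi_x(u')-\pi_x(v')&\le L-L_p+\Delta .
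\end{align*}
Their sum is $L_p\le(2+\theta)\ell(P)+(8k+5)\Delta$. As
$(8k+5)\Delta\le26k^2\delta\le\varepsilon L$, the path~$P$ is not short.
\end{proof}

The second half says that two lists cannot order their steep gates in
unrelated ways. It is the only place where Assumption~\ref{ass:twoway} is
needed.

\begin{proposition}\label{prop:grid}
Let $D_i\subseteq C_i$ and $D_j\subseteq C_j$ consist of steep gates. Suppose
that each of the two sets lies in one copy of~$\G$ and contains at most one gate
of each item. Consider the matrix with rows~$D_i$ and columns~$D_j$ that has
a~$1$ exactly where the two gates belong to the same item. If this matrix has
an $h$-grid, then $h\le9k(q+1)^2$.
\end{proposition}

\begin{proof}
We choose one safe selection for each of the $2h$ blocks. For a block in an
out-copy, take $\overline x(e)$, where $e$ is its last gate. For a block in an
in-copy, take $\underline x(e)$, where $e$ is its first gate. Let $U$ be the set
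of antiparallel pairs of~$\G$ in which some arc has a copy in one of these
selections. Let $Y$ consist of~$W$ and the ends of the pairs in~$U$. Then
$|U|\le2hk$ and $|Y|\le5hk$.

From each cell, pick the item of a $1$-entry. These $h^2$ items are distinct.
Discard the at most $4hk$ items that lie in a pair of~$U$. For each remaining
item~$o$, choose a path~$P_o$ in~$\G$ from an end of~$o$ to~$Y$ that minimizes the
round-trip length
\[
  \rho_o:=\ell(P_o)+\ell(P_o^{\mathrm{rev}}),
\]
where $P_o^{\mathrm{rev}}$ is the reverse path. We may assume that only the last
vertex of~$P_o$ is in~$Y$, so that $P_o$ uses no pair of~$U$.

Assume that $D_i$ lies in an out-copy, the other case being its mirror image.
We identify this copy with~$\G$. Let $e\in D_i$ be the gate of~$o$, and let $Q$ be
a path as in~\eqref{eq:steep}. Since $Q$ starts in~$W$, it has a last vertex~$z$
in~$Y$. The subpath $Q[z,e^-]$ uses no pair of~$U$. Denote its length
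by~$\lambda$. Its reverse is a candidate for~$P_o$, so $P_o$ exists and
Assumption~\ref{ass:twoway} gives
\begin{equation}\label{eq:rho}
  \rho_o\le(1+\theta)\lambda\le L,
\end{equation}
where the second inequality follows from~\eqref{eq:steep}.

Define the \emph{type} of~$o$ as the last vertex of~$P_o$ together with
$\lfloor\ell(P_o)/\delta\rfloor$ and
$\lfloor\ell(P_o^{\mathrm{rev}})/\delta\rfloor$. By~\eqref{eq:rho}, there are at
most $5hk(q+1)^2$ types. We claim that two remaining items $o,o'$ of the same
type lie in the same row block.

Otherwise, say that the gate $e'\in D_i$ of~$o'$ lies in a later block than~$e$.
Let $x$ be the selection chosen for the block of~$e$. Then
$\overline x(e)\le x$ and $x_i<e'$. Walk from~$z$ along~$Q$ to~$e^-$, then
along~$P_o$, and then along $P_{o'}^{\mathrm{rev}}$ to the tail of~$e'$. Where
necessary, use the zero-length arcs between the ends of~$o$ and between the ends
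of~$o'$. This walk uses no pair of~$U$, and hence no entry of~$x$. Since the types
agree, \eqref{eq:rho} bounds its length by
\[
  \lambda+\ell(P_o)+\ell(P_{o'}^{\mathrm{rev}})
  \le\lambda+\rho_o+\delta\le(2+\theta)\lambda+\delta .
\]
By (L4), (L2), (L5), and~\eqref{eq:steep},
\[
  \beta_i-\delta\le\pi_x(e'^-)
  \le\pi_{\overline x(e)}(z)+(2+\theta)\lambda+\delta+\Delta
  \le\beta_i-2\Delta+\delta .
\]
This contradicts $\Delta\ge2\delta$ and proves the claim.

The definition of the types does not refer to~$D_i$. The same argument for~$D_j$
therefore shows that items of the same type lie in the same column block. Thus,
the remaining items have pairwise distinct types, and
$h^2-4hk\le5hk(q+1)^2$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat a graph with a set~$W$ as in~\eqref{eq:hubs}. We enumerate
the charts of Theorem~\ref{thm:charts} for~$\N$ and, for each chart, the
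following information about~$x^*$:
\begin{itemize}
\item the set~$J$ of indices~$i$ for which $x^*_i$ is steep;
\item the partition of~$J$ into classes of entries that belong to the same item;
\item the cost of the item of each class, where these costs sum to at most~$b$;
\item for each $i\in J$, the copy of~$\G$ that contains~$x^*_i$, and the direction
of~$x_i^*$ with respect to a fixed order of the vertices of~$\G$.
\end{itemize}
The number of possibilities for each chart depends only on~$b$. For $i\in J$,
let $D_i$ consist of the steep gates of~$C_i$ with the given cost, copy, and
direction. For $i\notin J$, let $D_i$ consist of the gates of~$C_i$ that are not
steep. We look for a safe selection $x\in\prod_iD_i$ in which the entries of each
class belong to one item.

This problem has the form required by Theorem~\ref{thm:csp}. A link from the
source at~$s$ to the sink at~$t$ rules out the chart, and every other link that
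involves one of the two only restricts a domain. For each~$j$, introduce a second
variable~$x'_j$ whose domain is~$D_j$ in reverse order. The constraint
$x'_j=x_j$ is a bijection without a $2$-grid. For all $i$ and~$j$, the
implications~\eqref{eq:impl} from~$C_i$ to~$C_j$ form a single relation between
$x_i$ and~$x'_j$ that is closed under decreasing both values. For two indices in
the same class, belonging to the same item is a bijection between subsets of the
domains. By Proposition~\ref{prop:grid}, its matrix has no $h$-grid for
$h=9k(q+1)^2+1$. There are $O(k^2)$ constraints, so the problem is solved in FPT
time in $b$ and~$1/\varepsilon$.

For the right chart and the right guesses, $x^*$ is a solution. For any
solution~$x$, the items of its steep entries have total cost at most~$b$, and
they meet all short paths by Proposition~\ref{prop:flat}. This step is carried
out once for each inserted pair of arcs, which proves the theorem.
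\end{proof}

\section{A Matching Lower Bound}\label{sec:hard}

The proof of Proposition~\ref{prop:grid} compares a path of length~$\lambda$ with
the same path followed by a round trip of length $(1+\theta)\lambda$. We now
construct instances in which every alternative route contains such a round
trip.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the multicolored clique problem, which is W[1]-hard with respect
to the number $h\ge2$ of color classes $V_1,\dots,V_h$ \citep{FHRV}. Let $E_{ij}$
be the set of edges between $V_i$ and~$V_j$. We may assume that the classes are
nonempty and that every vertex has a neighbor in every other class. Set
\[
  B:=h+\binom h2,\qquad b:=4(B+1)h(h-1)+B .
\]
We first use the arc model and the lengths $0$, $1$, and~$\theta$.

\emph{Construction.} For each ordered pair $(i,j)$ with $i\ne j$, number the
edges of~$E_{ij}$ from $1$ to $N=|E_{ij}|$, so that edges with the same end
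in~$V_i$ are consecutive. Create a separate \emph{ring}~$R_{ij}$ that consists of
two paths
\[
  s=v_0,\,v_1,\dots,v_N,\,v_{N+1}=t
  \qquad\text{and}\qquad
  s=y_{N+1},\,y_N,\dots,y_1,\,y_0=t .
\]
Consecutive vertices are joined in both directions by arcs of length~$0$ and
cost $B+1$. Request, in both directions, the pair $\{s,t\}$ and the pairs
$\{v_{a+1},y_a\}$ for $a=0,\dots,N$.

An \emph{object} is a vertex or an edge of the clique instance. For each
object~$o$, create vertices $u_o$ and~$z_o$, joined in both directions by arcs of
length~$0$. The arc $(u_o,z_o)$ has cost~$1$. Each $o\in E_{ij}\cup V_i$ has a
\emph{range} $[a,a']$ in~$R_{ij}$. For an edge, this is its number, and for a
vertex, it consists of the numbers of its edges. For each such range, add an arc
$(z_o,v_a)$ of length~$1$ and its reverse of length~$\theta$, and request the pair
$(u_o,y_{a'})$. All arcs whose cost is not yet specified have cost $b+1$.

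\emph{A clique gives value at least $2+\theta$.} Remove $(u_o,z_o)$ for the $B$
objects of the clique. In~$R_{ij}$, let $\mu$ be the number of the clique edge,
and remove both arcs between $v_\mu$ and~$v_{\mu+1}$ and both arcs between $y_\mu$
and~$y_{\mu-1}$. The total cost is~$b$. Each ring falls into two halves, and the
half of~$s$ contains the vertices $v_a$ with $a\le\mu$ and $y_a$ with $a\ge\mu$.

Every requested pair inside a ring has its ends in different halves. Each $z_o$
has at most one neighbor in each ring, so a path between the halves passes
through at least two vertices~$z_o$. Its length is at least
$2(1+\theta)\ge2+\theta$.

Consider a pair $(u_o,y_{a'})$ for a range $[a,a']$. If $o$ is in the clique, no
arc leaves~$u_o$. Otherwise $\mu\notin[a,a']$, so $v_a$ and~$y_{a'}$ lie in different
halves. A path from $u_o$ to~$y_{a'}$ must then enter a ring from~$z_o$, pass to
some other vertex~$z_{o'}$, and enter a ring again. Its length is at least
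$1+\theta+1$.

\emph{A value above $1$ gives a clique.} The pairs $(s,t)$ and $(t,s)$ force the
removal of an arc in each direction on each of the two paths of every ring. This
leaves a budget of~$B$, so no further ring arc is removed. In~$R_{ij}$, let
$(v_{\mu+1},v_\mu)$ and $(y_{\mu'},y_{\mu'-1})$ be the removed arcs of the directed
cycle $t,v_N,\dots,v_1,s,y_N,\dots,y_1,t$. Here $0\le\mu\le N$ and
$1\le\mu'\le N+1$. If $\mu>\mu'$, then $v_{\mu'+1}$ reaches $y_{\mu'}$ through~$s$ at
distance~$0$. If $\mu<\mu'$, then $y_\mu$ reaches $v_{\mu+1}$ through~$t$ at
distance~$0$. Both pairs are requested, so $\mu=\mu'\in\{1,\dots,N\}$.

For every range $[a,a']$ that contains~$\mu$, the vertex~$v_a$ now reaches $y_{a'}$
through~$s$ at distance~$0$. The arc $(u_o,z_o)$ of the corresponding object must
therefore be removed. Thus, for every $(i,j)$, the objects with a removed arc
include an edge of~$E_{ij}$ and its end in~$V_i$. There are at most $B$ such
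objects, hence exactly one in each~$V_i$ and one in each~$E_{ij}$. They form a
clique.

\emph{Positive lengths and connectivity.} Let $n$ be the number of vertices.
Multiply all lengths by an integer $\Lambda=O(n)$ such that $\theta\Lambda$ is an
integer and $\gamma(2+\theta)\Lambda>\Lambda+n$, and then replace the zero lengths
by~$1$. Add one vertex that is joined to all others, in both directions, by arcs
of length $(2+\theta)\Lambda$ and cost $b+1$. Assumption~\ref{ass:twoway} holds, and
every feasible interdiction preserves strong connectivity. The optimum is at
least $(2+\theta)\Lambda$ if there is a clique, and at most $\Lambda+n$ otherwise. A
solution within a fraction~$\gamma$ of the optimum distinguishes the two cases,
and $b$ depends only on~$h$.

\emph{The edge model.} Give cost $2(B+1)$ to each antiparallel pair of a ring,
cost~$1$ to the pair between $u_o$ and~$z_o$, and cost $b+1$ to all other pairs.
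The budget and both directions of the proof are unchanged.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

With the budget as parameter, and unless $\mathrm{FPT}=\mathrm{W}[1]$, the
approximation threshold of max-min multiple-pairs shortest-path interdiction is
$2+\theta$ in two-way networks and $3$ in undirected graphs. It does not depend
on the budget or on the size of the network. The same detour, a direct path
followed by one round trip, accounts for both bounds.

Several questions remain open. For the sum objective of \citet{CFMST}, our
guarantee needs the number of pairs as an additional parameter, so it does not
cover their all-pairs problem. Our lower bound uses many pairs, and the threshold
may be smaller when their number is bounded. For pair-dependent thresholds, the
error $\varepsilon L$ in Theorem~\ref{thm:main} refers to the largest threshold,
and it would be desirable to replace it by $\varepsilon L_p$. Finally, a direct
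method for the constraint systems of Section~\ref{sec:algorithm} could lead to an
explicit running time.

\end{document}
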